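\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathrm i}
\newcommand{\e}{\mathrm e}
\newcommand{\DCT}{Q_{\mathrm{DCT}}}
\newcommand{\FT}{\mathcal F}

\begin{document}

\title[Butterfly matrices and coherence]{On the number of random butterfly matrices needed to reduce coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
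One round of random signs followed by the discrete cosine transform (DCT) reduces the expected coherence of any $N\times M$ matrix to $O(M\log N/N)$. We ask how many independent rounds give this bound, for $N=2^n$, when the signs are replaced by the random butterfly matrices studied by Trogdon. For non-simple butterfly matrices the answer is exactly three with the DCT and exactly five without it. Fewer rounds lose a power of $N$ on a coordinate vector. For Haar-butterfly matrices no bounded number of rounds suffices. There are constants $c,K$ such that, for $d\le c\log\log N$, a single matrix with at most $N^{1-K^{-d}}$ columns still has coherence $1-o(1)$ after $d$ rounds with the DCT, for every choice of the angles.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the ability of random butterfly matrices to spread a subspace evenly over the coordinates of $\mathbb R^N$, $N=2^n$. The \emph{coherence} $\coh(A)$ of a matrix $A\in\mathbb R^{N\times M}$ of full column rank is the largest squared row norm of an orthonormal basis for its range. It lies in $[M/N,1]$, and it controls how many rows must be sampled to precondition a least-squares problem. Let $\DCT$ be the discrete cosine transform and let $D$ be a diagonal matrix of independent random signs. The random DCT (RDCT), $\Omega=\DCT D$, satisfies
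\begin{align}\label{e:goal}
\E\coh(\Omega A)\le C\,\frac{M\log N}{N}\quad\text{for every }A.
\end{align}
Estimates of this type go back to Ailon and Chazelle \cite{AC} and underlie the Blendenpik solver \cite{AMT}. For bounded $M$ no random orthogonal matrix achieves a smaller order, as one sees by choosing the range of $A$ uniformly at random.

Trogdon \cite{T} replaced $D$ by two orthogonal versions of Parker's random butterfly matrices \cite{P}. A Haar-butterfly matrix has $n$ random angles and gives the transform HBDCT. A non-simple butterfly matrix has $N-1$ random angles and gives the transform RBDCT. In his experiments the two were nearly indistinguishable. Both did better than the RDCT on a Hilbert matrix. Both did worse on the matrix {\tt randn}, whose first column is a multiple of a coordinate vector. No bound on the coherence was proved, and an explanation was left for future work.

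Our goal is to find out how far these transforms are from \eqref{e:goal}, measured by the number of independent rounds needed to reach it.
\begin{itemize}
\item The RBDCT needs exactly three rounds, and non-simple butterfly matrices without the DCT need exactly five. With fewer rounds the coherence of {\tt randn} is at least $N^{-1+1/500}$ with probability tending to one (Theorem~\ref{t:nonsimple}).
\item The HBDCT needs at least $c\log\log N$ rounds. Until then there is a matrix with $o(N)$ columns whose coherence remains $1-o(1)$, however the angles are chosen (Theorem~\ref{t:haar}).
\end{itemize}
So neither transform of \cite{T} satisfies \eqref{e:goal}, and only one of them can be repaired by a bounded number of repetitions.

The closest earlier result that we know for these ensembles is due to Peca-Medlin and Trogdon \cite{PT}. Their analysis of growth factors determines the law of the largest entry of one Haar-butterfly matrix, which settles the case of one round, no DCT and a coordinate vector. Chiclana \cite{Ch} bounds the entries of a product of two orthogonal matrices by $O(\sqrt{\log N/N})$, assuming that their entries are small enough and that a random signed permutation is inserted between them. Here no signs or permutations are inserted.

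The proofs borrow several ideas. Those for non-simple matrices use moment estimates and changes of measure of the kind developed for multiplicative cascades and branching random walks \cite{KP,L}. The proof for Haar-butterfly matrices uses two known features of the Fourier transform as an operation on binary digits: it creates little entanglement \cite{CSW}, and it is local on average \cite{KM}. We prove the versions that we need. The bad subspace is modeled on Schumacher's typical subspaces \cite{S}. The scale $\log\log N$ is also the depth at which random local quantum circuits anticoncentrate \cite{DHB}.

The rest of this section contains definitions and two probabilistic tools. Haar-butterfly matrices are treated in Section~\ref{s:haar} and non-simple butterfly matrices in Section~\ref{s:nonsimple}. These two sections are independent.

\begin{remark}
The results are asymptotic and the constants are far from optimal. For the HBDCT we prove only a lower bound on the number of rounds. For large $M$, random signs give the sharper order $(M+\log N)/N$ \cite{Tr}, which we do not claim for butterfly matrices.
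\end{remark}

\subsection{Butterfly matrices}

\begin{notation}
An index $y\in\{0,\dots,N-1\}$ is identified with its binary word $y_1\cdots y_n$, most significant digit first, and $y|j$ is its prefix of length $j$. The Euclidean and operator norms are written $\|\cdot\|$, and $\avg$ is an average over a finite set. The letter $C$ denotes absolute constants that may change from line to line.
\end{notation}

\begin{definition}
Let $(\theta_u)$ be iid uniform on $[0,2\pi)$, indexed by the binary words of length $|u|<n$. The \emph{non-simple random butterfly matrix} $Q$ has entries
\begin{align}
Q_{xy}=\prod_{i=1}^nR(\theta_{y|i-1})_{x_iy_i},\qquad R(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.
\end{align}
The group $\mathrm B(N)$ consists of the matrices $R(\theta_1)\otimes\cdots\otimes R(\theta_n)$. A \emph{Haar-butterfly matrix} is such a matrix with iid uniform angles.
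\end{definition}

These are the recursive definitions of \cite{T}, written out entry by entry.

\subsection{The cosine transform and coherence}

We use the orthogonal DCT of type II,
\begin{align}
(\DCT)_{xy}=c_x\sqrt{\frac2N}\cos\frac{\pi x(2y+1)}{2N},\qquad c_0=2^{-1/2},\quad c_x=1\ \ (x\ge1).
\end{align}
If $v_1,\dots,v_M$ is an orthonormal basis of the range $V$ of $A$ and $\Omega$ is orthogonal, then
\begin{gather}
\coh(\Omega A)=1-\min_x\dist(\Omega^Te_x,V)^2,\label{e:dist}\\
\max_j\|\Omega v_j\|_\infty^2\le\coh(\Omega A)\le\sum_j\|\Omega v_j\|_\infty^2.\label{e:cols}
\end{gather}

\subsection{Tools from probability}

Call $\eta\ge0$ \emph{subgaussian} if $\PP(\eta>t)\le2\e^{-t^2/2}$ for all $t>0$. Each moment of such a variable is bounded by a constant, and the maximum of $k$ of them has second moment at most $C\log(2k)$. The first tool is Hoeffding's inequality in a Hilbert space.

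\begin{theorem}[{\cite[Theorem 3.5]{Pi}}]\label{t:hoeffding}
If $\xi_u$ are independent mean-zero vectors in a Hilbert space and $\|\xi_u\|\le a_u$, then $\|\sum_u\xi_u\|=\eta\,(\sum_ua_u^2)^{1/2}$ with $\eta$ subgaussian.
\end{theorem}

The second tool shows that a structure exists by planting it.

\begin{lemma}\label{l:plant}
For each $n$, let $\theta$ have law $\PP$ and let $\gamma$ range over a finite set. Let $\PP^*$ be a law for $(\theta,\gamma)$ with density $L$ with respect to $\PP$ times counting measure, and put $Z(\theta)=\sum_\gamma L(\theta,\gamma)$. Suppose that, for some $\sigma$-field $\mathcal G$, we have $\E^*[Z\mid\mathcal G]\le1+o(1)$ with $\PP^*$-probability tending to one. Then the laws of $\theta$ under $\PP$ and $\PP^*$ are at total variation distance $o(1)$.
\end{lemma}
\begin{proof}
The density of $\theta$ under $\PP^*$ is $Z$. By Jensen's inequality,
\[
\E\sqrt Z=\E^*Z^{-1/2}\ge\E^*\big[\E^*[Z\mid\mathcal G]^{-1/2}\big]\ge1-o(1).
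\]
Hence $\E(\sqrt Z-1)^2\to0$, and $\E|Z-1|\to0$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Haar-butterfly matrices}\label{s:haar}

Since $\mathrm B(N)$ is a group, repetition can only help if the DCT is included. The next theorem shows that even then it helps very slowly.

\begin{theorem}\label{t:haar}
There is an absolute constant $K$ with the following property. If $d\ge1$ and $K^d\le n$, then there is a matrix $A\in\mathbb R^{N\times M}$ of rank $M\le N^{1-K^{-d}}$ such that
\begin{align}
\coh(\DCT B_d\cdots\DCT B_1A)\ge1-n^{-1/2}\quad\text{for all }B_1,\dots,B_d\in\mathrm B(N).
\end{align}
\end{theorem}

When $K^d\le\sqrt n$ we have $M/N\le2^{-\sqrt n}$. So \eqref{e:goal} requires $d\ge c\log\log N$ rounds, for any joint law of the angles, even if $\log N$ in \eqref{e:goal} is replaced by a fixed power of $\log N$.

To prove the theorem we show that the rows of the product retain a slight bias on short blocks of binary digits. By choosing the row, we align many of these biases with a prescribed pattern. Vectors aligned with a given pattern lie close to a subspace of small dimension.

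\subsection{Reduction to Fourier transforms}

In this section the binary digit of value $2^i$ is called \emph{site} $i$, and the sites are placed on the cycle $\mathbb Z/n\mathbb Z$. Then $\mathbb C^N$ is a tensor product of copies of $\mathbb C^2$, one for each site. A matrix is \emph{supported} on a set of sites if it acts as the identity on the other factors. A \emph{contraction} is a matrix of operator norm at most one.

Let $X_i$ flip the digit at site $i$, let $Z_i$ multiply $e_y$ by $-1$ when that digit is $1$, and put $Z_S=\prod_{i\in S}Z_i$. A \emph{Pauli string} is a Kronecker product of the $2\times2$ matrices $I,X,Z,\I XZ$. Pauli strings are Hermitian and unitary. They form an orthonormal basis for the norm $\|O\|_\tau^2=\tau(O^*O)$, where $\tau=N^{-1}\tr$.

Let $\FT_{xy}=N^{-1/2}\e^{2\pi\I xy/N}$, and let $\Sigma$ be the permutation matrix that moves the digit at each site $i$ to site $i-1$.

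\begin{definition}
A \emph{$d$-chain} is a product of $d$ matrices of the form $L\FT^{\pm1}\Sigma L'$, where $L$ and $L'$ are Kronecker products of $2\times2$ unitary matrices.
\end{definition}

We associate with $\FT^{\pm1}$ the reflection $i\mapsto n-1-i$ of the sites, with $\Sigma$ the rotation $i\mapsto i-1$, and with $L,L'$ the identity. The map associated with every $d$-chain is then $\sigma(i)=(-1)^di$.

\begin{lemma}\label{l:chains}
For $B_1,\dots,B_d\in\mathrm B(N)$ there are $d$-chains $U_t$ such that
\[
\DCT B_d\cdots\DCT B_1=8^{-d/2}\sum_{t=1}^{8^d}U_t+\Delta,\qquad\|\Delta\|_\tau^2\le C^d/N.
\]
\end{lemma}
\begin{proof}
Following Makhoul \cite{M}, let $\Pi e_{2j}=e_j$ and $\Pi e_{2j+1}=e_{N-1-j}$, and let $D=\operatorname{diag}(\e^{\pi\I x/(2N)})$. The matrix
\[
\tilde Q=2^{-1/2}\big(D\FT\Pi+D^{-1}\FT^{-1}\Pi\big)
\]
is $\DCT$ with row $0$ multiplied by $\sqrt2$. Now $D$ is a Kronecker product, and
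\[
\Pi=\tfrac12\Sigma\big(I+Z_0+X_1\cdots X_{n-1}(I-Z_0)\big).
\]
So $\tilde QB_j$ is $8^{-1/2}$ times a sum of eight $1$-chains. Replacing each $\DCT$ by $\tilde Q$ changes the product by a matrix of rank at most $d$ and norm at most $1+2^{d/2}$.
\end{proof}

\subsection{Locality of chains}

\begin{lemma}\label{l:local}
Let $U$ be a $d$-chain with $d\le\log_2n$, and let $O$ be a contraction supported on $J$. Then $UOU^*$ is within $Cn^{-2}$, in $\|\cdot\|_\tau$, of a contraction supported within distance $C\log^2n$ of $\sigma(J)$.
\end{lemma}
\begin{proof}
We first show that, for $0\le i,j<n$, $O_i\in\{X_i,Z_i\}$ and $O_j'\in\{X_j,Z_j\}$,
\begin{align}\label{e:comm}
\|[O_i,\FT^*O_j'\FT]\|_\tau\le C2^{-|i+j-n|/4}.
\end{align}
Let $\Lambda e_y=e_{y+1\bmod N}$ and $E=\operatorname{diag}(\e^{2\pi\I y/N})$, so that $\FT^*E\FT=\Lambda$ and $\FT^*\Lambda\FT=E^{-1}$. Because
\[
X_j=\tfrac12\Lambda^{2^j}(I+Z_j)+\tfrac12\Lambda^{-2^j}(I-Z_j),
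\]
it suffices to bound the commutators of $O_i$ with $E^{2^j}$ and with $\FT^*Z_j\FT$. The first matrix is a Kronecker product whose factor at site $i$ is $\operatorname{diag}(1,\exp(2\pi\I\,2^{i+j-n}))$. Its commutator with $O_i$ vanishes if $i+j\ge n$, and has norm at most $C2^{i+j-n}$ otherwise.

For the second, the discrete Fourier expansion of a square wave gives
\[
\FT^*Z_j\FT=\sum_{-2^j<k\le2^j,\ k\ne0}\alpha_k\Lambda^{kh},\qquad h=2^{n-1-j},\quad|\alpha_k|\le1/|k|.
\]
If $i+j\le n-2$, then $\Lambda^h$ is supported on sites above $i$ and commutes with $O_i$. The case $i+j=n-1$ of \eqref{e:comm} is trivial. Let $t=i+j-n\ge0$. Then $[O_i,\Lambda^{kh}]e_y=0$ unless $(y\bmod2^i)+kh\notin[0,2^i)$, and so $\|[O_i,\Lambda^{kh}]\|_\tau\le2(|k|2^{-t})^{1/2}$. The terms with $|k|\le2^{t/2}$ therefore contribute at most $C2^{-t/4}$. The sum of the other terms has $\|\cdot\|_\tau$-norm at most $C2^{-t/4}$, since the $\Lambda^{kh}$ are orthonormal. This proves \eqref{e:comm}. By symmetry in $i$ and $j$, it also holds with $\FT^{-1}$ in place of $\FT$.

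For a set of sites $S$, let $\mathcal E_S(H)$ be the average of $PHP$ over the Pauli strings $P$ supported on $S$. This matrix is supported off $S$, has norm at most $\|H\|$, and satisfies
\begin{align}\label{e:twirl}
\|H-\mathcal E_S(H)\|_\tau\le\sum_{i\in S}\big(\|[H,X_i]\|_\tau+\|[H,Z_i]\|_\tau\big).
\end{align}
Let $S$ be the set of sites at distance more than $20\log_2n$ from the reflection of $J$. For $j\in S$ and $H=\FT^*O_j'\FT$, \eqref{e:comm} and \eqref{e:twirl} give
\[
\|[\FT O\FT^*,O_j']\|_\tau=\|[O,H-\mathcal E_J(H)]\|_\tau\le Cn^{-4}.
\]
By \eqref{e:twirl} again, $\FT O\FT^*$ is within $Cn^{-3}$ of a contraction supported off $S$. The same holds for $\FT^{-1}$. Conjugation by $L$, $L'$ or $\Sigma$ moves supports exactly, so the lemma follows on applying this step $d$ times.
\end{proof}

\begin{lemma}\label{l:bias}
Let $U$ be a $d$-chain and let $J$ be an arc of $\ell=80d<n$ sites. There are a Pauli string $P\ne I$ supported on $J$ and a nonempty set $S\subset\sigma(J)$ such that $|\tau(Z_SUPU^*)|\ge4^{-\ell}$.
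\end{lemma}
\begin{proof}
Say that a matrix has \emph{cost} at most $\lambda$ across an arc if it equals $\sum_k\lambda_kG_k\otimes H_k$ with $\sum_k|\lambda_k|\le\lambda$. Here $G_k$ is a contraction from the arc to its image under the associated map of sites, and $H_k$ is a contraction between the complements. Costs multiply under composition, and $L,L',\Sigma$ have cost one.

We claim that $\FT^{\pm1}$ has cost at most $\e^{4\pi}$. Either the arc or its complement is an interval in $\{0,\dots,n-1\}$. Let $b$ be the number formed by the digits of $y$ in this interval, and write
\[
N=N_1N_2N_3,\qquad y=aN_2N_3+bN_3+c,\qquad x=a'+b'N_1+c'N_1N_2,
\]
with $0\le a,a'<N_1$, $0\le b,b'<N_2$ and $0\le c,c'<N_3$. Modulo $1$,
\[
\frac{xy}N=\frac{aa'}{N_1}+\frac{a'b}{N_1N_2}+\frac{a'c}{N}+\frac{bb'}{N_2}+\frac{b'c}{N_2N_3}+\frac{cc'}{N_3}.
\]
This factors $\FT$ into three Fourier transforms and three diagonal matrices, applied in the order written. Only the second and fifth factors couple the interval to its complement. Each has the form $\exp(2\pi\I\,G\otimes H)$ with contractions $G,H$, so its cost is at most $\e^{2\pi}$ by the exponential series. This proves the claim, since $\FT^{-1}=\overline{\FT}$.

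Thus $U^*=\sum_k\lambda_kG_k\otimes H_k$, where $G_k$ maps $\sigma(J)$ to $J$ and $\sum_k|\lambda_k|\le\lambda:=\e^{4\pi d}$. For an assignment $w$ of digits to $\sigma(J)$, let $\rho_w$ be the partial trace of $2^{\ell-n}U^*(e_we_w^*\otimes I)U$ over the sites outside $J$. Then $\tr\rho_w=1$, and $\rho_w=\Psi\Psi^*$ with
\[
\Psi=2^{(\ell-n)/2}\sum_k\lambda_k(G_ke_w)\operatorname{vec}(H_k)^T.
\]
The trace norm of $\Psi$ is at most $\lambda$, so $1=\tr\rho_w\le\lambda\|\rho_w\|^{1/2}$ and $\tr\rho_w^2\ge\lambda^{-4}$. Expanding in Pauli strings on $J$, we find
\[
\sum_{P\ne I}\big(\tr(\rho_wP)\big)^2=2^\ell\tr\rho_w^2-1\ge(2^{80}\e^{-16\pi})^d-1\ge1.
\]
The Walsh--Fourier coefficients of $w\mapsto\tr(\rho_wP)$ are the real numbers $\tau(Z_SUPU^*)$, $S\subset\sigma(J)$, and the one with $S=\emptyset$ vanishes. Averaging over $w$ and using Parseval's identity gives $\sum_{P\neq I}\sum_{S\ne\emptyset}\tau(Z_SUPU^*)^2\ge1$. This sum has fewer than $8^\ell$ terms.
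\end{proof}

\subsection{Failure of coherence reduction}

\begin{proof}[Proof of Theorem~\ref{t:haar}]
By taking $K$ large we ensure that $n$ is large and that each quantity $C^d$ below is at most $n^{1/4}$. Put
\[
\ell=80d,\qquad T=8^d,\qquad m=\lfloor n/(T\ell)\rfloor,\qquad a=16^{-\ell}.
\]
Fix disjoint arcs $J_{t,i}$ of $\ell$ sites, for $t\le T$ and $i\le m$. For a Pauli string $P\ne I$ on $\ell$ sites, let $P_{t,i}$ be its copy on $J_{t,i}$. For a pattern $s\in\{\pm1\}^{T\times m}$ define
\[
H_{t,P}(s)=\frac1m\sum_{i=1}^ms_{t,i}P_{t,i}.
\]
Let $V(s)\subset\mathbb C^N$ be spanned by the eigenvectors, with eigenvalue at least $a/2$, of all these matrices. The empirical spectral measure of $H_{t,P}(s)$ is the law of the mean of $m$ independent fair signs. Hoeffding's inequality gives
\begin{align}\label{e:dim}
\dim V(s)\le T4^\ell N\e^{-a^2m/8}.
\end{align}

Fix $\Omega=\DCT B_d\cdots\DCT B_1$, and take $U_t$ from Lemma~\ref{l:chains}. By Lemma~\ref{l:bias} and the pigeonhole principle, for each $t$ there are a string $P=P(t)$ and matrices $G_{t,i}=\pm Z_{S_{t,i}}$, with $\emptyset\ne S_{t,i}\subset\sigma(J_{t,i})$, such that
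\[
a_t:=\frac1m\sum_{i=1}^m\tau(O_{t,i})\ge a,\qquad O_{t,i}:=U_tP_{t,i}U_t^*G_{t,i}.
\]
Let $x$ be a uniformly random index, and define the pattern $s(x)$ by $G_{t,i}e_x=s_{t,i}(x)e_x$. The sets $S_{t,i}$ are nonempty and disjoint, so $s(x)$ is uniformly distributed. Moreover $U_tH_{t,P}(s(x))U_t^*e_x=m^{-1}\sum_iO_{t,i}e_x$. Therefore
\[
\E_x\big\|\big(H_{t,P}(s(x))-a_t\big)U_t^*e_x\big\|^2=\Big\|\frac1m\sum_i\big(O_{t,i}-\tau(O_{t,i})\big)\Big\|_\tau^2\le\frac{C\log^2n}{m}.
\]
For the last step, Lemma~\ref{l:local} replaces the $O_{t,i}$, with error $Cn^{-2}$, by contractions each of whose supports meets at most $C\log^2n$ of the others. Traceless matrices with disjoint supports are orthogonal.

By the spectral theorem, $\E_x\dist(U_t^*e_x,V(s(x)))^2\le Ca^{-2}m^{-1}\log^2n$. Lemma~\ref{l:chains} and the triangle inequality now give
\[
\E_x\dist\big(\Omega^Te_x,V(s(x))\big)^2\le C^dn^{-1}\log^2n\le\tfrac18n^{-1/2}.
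\]
Call $s$ \emph{good} for $\Omega$ if some row of $\Omega$ is within $\frac12n^{-1/4}$ of $V(s)$. By Markov's inequality, at least half of all patterns are good for $\Omega$.

Consider the products $\Omega$ whose $dn$ angles are multiples of $2\pi/n^3$. There are at most $n^{3dn}<2^{n^2}$ of them. A union bound over $n^2$ independent uniform patterns shows that some list of $n^2$ patterns contains a good one for each of these products. Let $V\subset\mathbb R^N$ be spanned by the real and imaginary parts of the vectors in the corresponding spaces $V(s)$, and let the columns of $A$ be a basis of $V$.

Rounding the angles changes any $\Omega$ by at most $\pi d/n^2\le\frac12n^{-1/4}$ in norm. So every $\Omega$ has a row within $n^{-1/4}$ of $V$, and \eqref{e:dist} gives the bound on the coherence. Finally, \eqref{e:dim} gives $M\le n^2C^dN\exp(-C^{-d}n)\le N^{1-K^{-d}}$.
\end{proof}

\section{Non-simple butterfly matrices}\label{s:nonsimple}

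Let $F$ be either $\DCT$ or $I$, let $Q_1,Q_2,\dots$ be independent non-simple random butterfly matrices, and put
\[
\Omega_d=FQ_d\cdots FQ_1,\qquad d_*=\begin{cases}3&F=\DCT,\\5&F=I.\end{cases}
\]

\begin{theorem}\label{t:nonsimple}
\leavevmode
\begin{enumerate}
\item[(a)] If $d\ge d_*$, then $\E\coh(\Omega_dA)\le CM\log N/N$ for every $N=2^n\ge2$ and every $A\in\mathbb R^{N\times M}$ of rank $M$.
\item[(b)] If $1\le d<d_*$, then $\PP\big(\|\Omega_de_0\|_\infty^2\ge N^{-1+1/500}\big)\to1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

By \eqref{e:cols}, part (b) bounds $\coh(\Omega_dA)$ from below whenever $e_0$ is in the range of $A$, as it is for {\tt randn}. The first columns of the two butterfly ensembles have the same law, so the case $d=1$ also applies to the HBDCT.

\subsection{Moment estimates for one round}

For a unit vector $v\in\mathbb R^N$, possibly random, and a word $u$, let $v[u]$ be the block of entries whose indices begin with $u$. Define
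\[
W_v(u)=2^{|u|}\|v[u]\|^2,\qquad m_p(v,j)=\avg_{|u|=j}\E\,W_v(u)^p.
\]
Since $W_v(u)$ is the mean of $W_v(u0)$ and $W_v(u1)$, the quantity $m_p(v,j)$ is nondecreasing in $j$. We use only $p=3$ and $p=6$.

With a row index $x$ we associate the unit row vectors
\[
z_i=e_{x_i}^T\quad(F=I),\qquad z_i=2^{-1/2}\big(1,\e^{\I\varphi_i(x)}\big),\quad\varphi_i(x)=\frac{\pi x}{2^i}\quad(F=\DCT).
\]
Row $x$ of $I$ is $z_1\otimes\cdots\otimes z_n$. Row $x$ of $\DCT$ is $\sqrt2c_x\re(\e^{\pi\I x/(2N)}z_1\otimes\cdots\otimes z_n)$. For a non-simple random butterfly matrix $Q$ with angles $(\theta_u)$, set
\begin{align}\label{e:P}
P_x(u)=\prod_{i=1}^{|u|}|z_iR(\theta_{u|i-1})e_{u_i}|^2.
\end{align}
The factor at level $i$ is $\cos^2\theta$ or $\sin^2\theta$ if $F=I$. It is $\frac12(1\pm\sin2\theta\cos\varphi_i(x))$ if $F=\DCT$. It follows that
\begin{align}\label{e:r}
\avg_x\E\,P_x(u)^p=\Big(\frac{r_p}2\Big)^{|u|},\qquad\begin{cases}r_3=5/8,\ \ r_6=231/512&F=I,\\r_3=7/16&F=\DCT.\end{cases}
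\end{align}
Indeed, $r_p=2\E\cos^{2p}\theta$ when $F=I$. For the DCT we use $\E(1\pm\sin2\theta\cos\varphi)^3=\frac74+\frac34\cos2\varphi$ and
\begin{align}\label{e:riesz}
\avg_x\prod_{i\in S}\big(\tfrac74+\tfrac34\cos2\varphi_i(x)\big)=(7/4)^{|S|},\qquad S\subset\{1,\dots,n\}.
\end{align}
To see \eqref{e:riesz}, remove the factors in decreasing order of $i$. Flipping the digit of value $2^{i-1}$ in $x$ changes the sign of $\cos2\varphi_i$ and fixes the earlier factors.

\begin{lemma}\label{l:step}
Let $v$ be a unit vector independent of $Q$, let $w=FQv$, and let $r_p$ be as in \eqref{e:r}. Then
\begin{align}
m_p(w,\ell)^{1/(2p)}&\le C\sum_{j=0}^\ell\big(r_p^j\,m_p(v,j)\big)^{1/(2p)},\label{e:step}\\
\big(N\E\|w\|_\infty^2\big)^{1/2}&\le C\sqrt n\sum_{j=0}^n\sqrt{j+1}\,\big((2r_p)^jm_p(v,j)\big)^{1/(2p)}.\label{e:last}
\end{align}
In \eqref{e:step}, $\ell\le n$ is arbitrary if $F=I$, and $\ell=n$ if $F=\DCT$.
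\end{lemma}
\begin{proof}
Let $\mathcal A_j$ be generated by $v$ and the angles $\theta_u$ with $|u|<j$. The variables
\[
Y_j(x)=\sum_{|u|=j}P_x(u)W_v(u),\qquad T_j(x)=\max_{|u|=j}P_x(u)W_v(u)
\]
are $\mathcal A_j$-measurable, and $Y_0=T_0=1$. For $|u|=j$, write $|z_{j+1}R(\theta_u)e_0|^2=\frac12(1+\xi_u)$. The $\xi_u$ are independent, have mean zero and satisfy $|\xi_u|\le1$, and
\[
Y_{j+1}-Y_j=\sum_{|u|=j}P_x(u)\,\frac{W_v(u0)-W_v(u1)}2\,\xi_u.
\]
The squared coefficients sum to at most $T_jY_j$. By Theorem~\ref{t:hoeffding}, $Y_{j+1}\le Y_j+\eta_j\sqrt{T_jY_j}$, where $\eta_j=\eta_j(x)$ is subgaussian given $\mathcal A_j$. Hence
\begin{align}\label{e:Y}
\sqrt{Y_\ell(x)}\le1+\sum_{j<\ell}\eta_j(x)\sqrt{T_j(x)}.
\end{align}

For $\ell<n$ we have $(z_1\otimes\cdots\otimes z_\ell\otimes I)Qv=\sum_{|u|=\ell}a(u)Q^uv[u]$. Here $a(u)$ is $\mathcal A_\ell$-measurable with $|a(u)|^2=P_x(u)$, and $Q^u$ is the butterfly matrix built from the angles whose words begin with $u$. The $Q^u$ are independent, orthogonal and of mean zero. Theorem~\ref{t:hoeffding} gives
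\[
2^\ell\|(z_1\otimes\cdots\otimes z_\ell\otimes I)Qv\|^2=\zeta_\ell(x)^2Y_\ell(x),
\]
with $\zeta_\ell(x)$ subgaussian given $\mathcal A_\ell$. If $F=I$, the left side is $W_w(x|\ell)$. For both choices of $F$, the case $\ell=n-1$ yields
\begin{align}\label{e:entry}
Nw_x^2\le4\zeta_{n-1}(x)^2Y_{n-1}(x).
\end{align}

Bounding the maximum in $T_j^p$ by a sum, we get $\avg_x\E\,T_j(x)^p\le r_p^jm_p(v,j)$ from \eqref{e:r}. Now take $L^{2p}$ norms jointly in $x$ and all random variables, integrating $\zeta_\ell$ and $\eta_j$ conditionally. Then \eqref{e:step} follows from \eqref{e:Y} and Minkowski's inequality.

For \eqref{e:last}, note that the indices $x$ fall into at most $2^{j+1}$ classes of equal size on which $z_1,\dots,z_j$ are constant. Therefore
\[
\E\max_xT_j(x)^p\le2(2r_p)^jm_p(v,j),\qquad\E\big[\max_x\eta_j(x)^2\mid\mathcal A_j\big]\le C(j+1).
\]
Also $\E[\max_x\zeta_{n-1}(x)^2\mid\mathcal A_{n-1}]\le Cn$. Take maxima over $x$ in \eqref{e:Y} and in the square root of \eqref{e:entry}, and then take $L^2$ norms.
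\end{proof}

The DCT reverses the roles of high and low digits, so its first round needs a separate estimate at intermediate levels.

\begin{lemma}\label{l:first}
For every fixed unit vector $v$ and every $\ell\le n$, $m_3(\DCT Qv,\ell)\le C(7/4)^\ell$.
\end{lemma}
\begin{proof}
The function $x\mapsto Y_{n-1}(x)$ is a convex combination, with nonrandom weights, of functions distributed as $\prod_{i=1}^{n-1}(1+s_i\cos\varphi_i(x))$, where the $s_i$ are iid copies of $\sin2\theta$. By \eqref{e:entry}, the conditional Minkowski inequality and convexity,
\[
m_3(\DCT Qv,\ell)\le C\avg_{|u|=\ell}\E\Big(\avg_{x:\,x|\ell=u}\ \prod_{i=1}^{n-1}(1+s_i\cos\varphi_i(x))\Big)^3.
\]
Put $h=n-\ell$, and fix $x'$ with $x'|\ell=u$. For $i\ge h$, bound the $i$th factor by $1+s_i\cos\varphi_i(x')+\pi2^{h-i}$. This bound does not depend on $x$, and its third moment is at most
\[
(1+\pi2^{h-i})^3\big(\tfrac74+\tfrac34\cos2\varphi_i(x')\big).
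\]
The product of the factors with $i<h$ has average $1$ over $x$, by the digit-flipping argument used for \eqref{e:riesz}. Since $\prod_{i\ge h}(1+\pi2^{h-i})\le C$, the lemma follows on averaging over $x'$ and $u$ and applying \eqref{e:riesz}.
\end{proof}

\subsection{Sufficiency of three and five rounds}

\begin{proof}[Proof of Theorem~\ref{t:nonsimple}(a)]
Conditioning on the first $d-d_*$ rounds reduces the claim to $d=d_*$. By \eqref{e:cols}, it suffices to show that $N\E\|\Omega_{d_*}v\|_\infty^2\le Cn$ for each unit vector $v$. Write $v^t=\Omega_tv$.

Let $F=\DCT$. We have $\frac7{16}\cdot\frac74<1$, so Lemma~\ref{l:first} and \eqref{e:step} give $m_3(v^2,j)\le m_3(v^2,n)\le C$. Since $2r_3=\frac78<1$, the series in \eqref{e:last} for the third round is bounded.

Let $F=I$. Initially $m_3(v,j)\le4^j$. Three applications of \eqref{e:step} give
\[
m_3(v^1,j)\le C(5/2)^j,\qquad m_3(v^2,j)\le C(25/16)^j,\qquad m_3(v^3,j)\le C,
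\]
the last because $\frac58\cdot\frac{25}{16}=\frac{125}{128}<1$. Thus $b=\avg_{|y|=n}W_{v^3}(y)^3$ satisfies $\E b\le C$. Now condition on $v^3$. Then
\[
m_6(v^3,j)\le2^{-j}\Big(\sum_{|u|=j}W_{v^3}(u)^3\Big)^2\le2^jb^2.
\]
Since $2r_6=\frac{231}{256}<1$, \eqref{e:step} gives $m_6(v^4,j)\le Cb^2$, and then \eqref{e:last} gives $N\E[\|v^5\|_\infty^2\mid v^3]\le Cnb^{1/3}$. Take expectations.
\end{proof}

\subsection{Heavy paths}

For the lower bounds we find one large term in the expansion of $\Omega_de_0$. A \emph{path} of length $d$ is a sequence of indices $y^0=0,y^1,\dots,y^d$. Its \emph{weight} is
\[
\prod_{t=1}^dP^{(t)}_{y^t}(y^{t-1}|n-1),
\]
where $P^{(t)}$ is \eqref{e:P} for $Q_t$. A path is \emph{heavy} if its weight is at least $\e^{n/500}/N$ and, in the case $F=\DCT$, if also $\sin(\pi y^t/N)\ge1/n$ for $t\ge1$.

\begin{lemma}\label{l:path}
Fix $d$. If a heavy path of length $d$ exists with probability tending to one, then so does the event that $\|\Omega_te_0\|_\infty^2\ge N^{-1+1/500}$ for all $t\le d$.
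\end{lemma}
\begin{proof}
Weights do not involve the angles $\theta_u$ with $|u|=n-1$. Condition on all other angles and select a heavy path. Put $v=\Omega_{t-1}e_0$, $x=y^t$ and $u=y^{t-1}|n-1$. As a function of the angle $\theta_u$ of $Q_t$, the entry $(FQ_tv)_x$ is a constant plus $qR(\theta_u)v[u]$, where $q$ is a real row vector.

If $F=I$, then $\|q\|^2=P_x^{(t)}(u)$. If $F=\DCT$, then $q=(\re a,\re(a\e^{\pi\I x/N}))$ with $|a|^2=P_x^{(t)}(u)$, and so
\[
\|q\|^2\ge|a|^2\big(1-|\cos(\pi x/N)|\big)\ge|a|^2/(2n^2).
\]
For uniform $\theta$ we have $\sup_{c\in\mathbb R}\PP(|\cos\theta-c|\le1/n)\le Cn^{-1/2}$. Hence, outside an event of probability $Cn^{-1/2}$,
\[
(\Omega_te_0)_{y^t}^2\ge\frac{P_x^{(t)}(u)}{2n^4}\,(\Omega_{t-1}e_0)_{y^{t-1}}^2.
\]
Multiply these inequalities. Each factor of the weight is at most one, and $\e^{n/500}(2n^4)^{-d}\ge N^{1/500}$ for large $n$.
\end{proof}

Theorem~\ref{t:nonsimple}(b) follows from Lemma~\ref{l:path} and the next two lemmas. In both proofs $m=\lceil\varepsilon n\rceil$ for a small fixed $\varepsilon>0$, and $o(n)$ is understood in $\PP^*$-probability. We use the standard integral
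\begin{align}\label{e:ent}
\E\big[(1+b\cos\theta)\log(1+b\cos\theta)\big]=1-\sqrt{1-b^2}+\log\frac{1+\sqrt{1-b^2}}2,\qquad|b|<1.
\end{align}

\subsection{Failure of four rounds without the DCT}

\begin{lemma}
For $F=I$, a heavy path of length four exists with probability tending to one.
\end{lemma}
\begin{proof}
For a path, let $\theta_i^t$ be the angle of $Q_t$ at the word $y^{t-1}|i-1$, and let $b_i^t=y_i^t+y_i^{t-1}\bmod2$. The weight is $\prod_{t\le4}\prod_{i<n}w(\theta_i^t,b_i^t)$, where $w(\theta,0)=\cos^2\theta$ and $w(\theta,1)=\sin^2\theta$. Last digits play no role, so we regard the $y^t$ as words of length $n-1$.

\emph{The planted law.} Put $\delta=\pi/23$. Let $\kappa(\theta,b)=\frac12$ if $\theta$ is within $\delta$ of an odd multiple of $\pi/4$. Otherwise let $\kappa(\theta,b)$ be the indicator of $w(\theta,b)>\frac12$. Define
\[
g(\theta,b)=\tfrac85w(\theta,b)^3,\qquad G(\theta)=g(\theta,0)+g(\theta,1)=1+\tfrac35\cos4\theta.
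\]
For fixed $b$, both $\kappa$ and $g$ have mean $\frac12$ in $\theta$. Also $\kappa(\theta,0)+\kappa(\theta,1)=1$. For $\gamma=(y^1,y^2,y^3)$ let
\[
L(\theta,\gamma)=8^{-m}\prod_{m<i<n}\kappa(\theta_i^1,b_i^1)\,g(\theta_i^2,b_i^2)\,g(\theta_i^3,b_i^3)\,G(\theta_i^4).
\]
This is the density of a law $\PP^*$. Under $\PP^*$, the arguments of the factors are independent, with the factors as their densities. All other angles, and the digits at levels $i\le m$, are independent and uniform. Complete the path by choosing each digit of $y^4$ to maximize $w(\theta_i^4,b_i^4)$.

\emph{The planted path is heavy.} Let $\mathsf G=0.915965\ldots$ be Catalan's constant and let $w_+=\max(\cos^2\theta,\sin^2\theta)$. For uniform $\theta$,
\[
\E\log w_+=4\mathsf G/\pi-2\log2,\qquad\E[\cos4\theta\,\log w_+]=2/\pi-1/2,
\]
the second by integration by parts. In round one, the use of a fair coin near a tie lowers the mean logarithm by
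\[
\frac4\pi\int_0^\delta\artanh(\sin2s)\,ds\le\frac4\pi\int_0^\delta\tan2s\,ds=-\frac2\pi\log\cos2\delta<0.0241.
\]
In rounds two and three, $w$ has the $\mathrm{Beta}(\frac72,\frac12)$ law. So for $i>m$ the means $\mu_t=\E^*\log w(\theta_i^t,b_i^t)$ satisfy
\[
\mu_1>-0.2442,\qquad\mu_2=\mu_3=\tfrac{37}{30}-2\log2>-0.1530,\qquad\mu_4>-0.1381.
\]
Their sum exceeds $-0.6883>-\log2+0.004$. The first $m$ levels change the logarithm of the weight by $O(\varepsilon n)$. For small $\varepsilon$, the law of large numbers shows that the path is heavy with $\PP^*$-probability tending to one.

\emph{The planting is undetectable.} At a level $i>m$, abbreviate $\kappa=\kappa(\theta_i^1,b_i^1)$, $g_t=g(\theta_i^t,b_i^t)$ and $G_t=G(\theta_i^t)$. Using \eqref{e:ent},
\begin{equation}\label{e:drift}
\begin{gathered}
\E^*\log\kappa=-\tfrac4{23}\log2<-0.1205,\qquad\E^*\log g_t=\log\tfrac85+3\mu_2<0.0112,\\
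\E^*\log G_t=\tfrac15+\log\tfrac9{10}<0.0947.
\end{gathered}
\end{equation}
Let $\mathcal G$ be generated by $\gamma$ and the angles $\theta_i^t$. Group the terms of $\E^*[Z\mid\mathcal G]=\sum_{\tilde\gamma}\E^*[L(\theta,\tilde\gamma)\mid\mathcal G]$ by the lengths $\ell_t$ of the common prefixes of $\tilde y^t$ and $y^t$, $t=1,2,3$. The angle used by $\tilde\gamma$ at level $i$ of round $t+1$ is $\theta_i^{t+1}$ if $i\le\ell_t+1$. Otherwise it is uniform and independent of $\mathcal G$.

If all $\ell_t<m$, the term equals $8^{-m}\prod_{m<i<n}\frac14\kappa(\theta_i^1,\tilde b_i^1)$. These terms sum to at most one.

Fix any other triple $(\ell_1,\ell_2,\ell_3)$. The sum over $\tilde\gamma$ factors over the levels. The levels $i\le m$ together contribute at most $2^{-m}$. The levels $\ell_t+1$ contribute a bounded factor. At each remaining level $i$, summing over the free digits gives a factor determined by $J=\{t:\ell_t\ge i\}$:
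\[
\begin{array}{c|c@{\qquad}c|c}
J&\text{factor}&J&\text{factor}\\\hline
\emptyset&1&\{1,2\}&\kappa g_2G_3\\
\{1\}&\kappa G_2&\{1,3\}&\kappa G_2G_4/2\\
\{2\}&G_3/2&\{2,3\}&g_3G_4/2\\
\{3\}&G_4/2&\{1,2,3\}&\kappa g_2g_3G_4
\end{array}
\]
By \eqref{e:drift}, the logarithm of each factor has nonpositive mean. By the strong law of large numbers, its sums over intervals of levels are at most $o(n)$, uniformly in the interval. The levels split into at most four intervals on which $J$ is constant. Hence
\[
\E^*[Z\mid\mathcal G]\le1+Cn^32^{-m}\e^{o(n)}.
\]
The existence of a heavy path depends only on the angles, so Lemma~\ref{l:plant} completes the proof.
\end{proof}

\subsection{Failure of two rounds with the DCT}

\begin{lemma}
For $F=\DCT$, a heavy path of length two exists with probability tending to one.
\end{lemma}
\begin{proof}
We begin with three numerical estimates. Let $X=|\sin2\theta\cos\varphi|$ with $\theta,\varphi$ independent and uniform, let $\delta=0.15$, and let $G(\theta)=1-\frac45\cos4\theta$. The density of $X$ at $t$ is $4\pi^{-2}\mathsf K(\sqrt{1-t^2})$, where $\mathsf K$ is the complete elliptic integral of the first kind. By \cite[(19.9.2)]{DLMF},
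\[
\log(4/t)\le\mathsf K(\sqrt{1-t^2})\le(1+t^2/4)\log(4/t).
\]
Therefore
\begin{gather}
\PP(X<\delta)\ge\frac{4\delta}{\pi^2}\Big(1+\log\frac4\delta\Big)>0.26,\label{e:free}\\
\E[\artanh X;\,X<\delta]\le\frac{1+\delta^2/4}{1-\delta^2}\cdot\frac{2\delta^2}{\pi^2}\Big(\frac12+\log\frac4\delta\Big)<0.0178.\label{e:loss}
\end{gather}
On $[0,1]$ we have
\[
\log(1+t)\ge t-\frac{t^2}2+\frac{t^3}3-\frac{t^4}4+\frac{7t^5}{40}-\frac{t^6}{12}+\frac{t^7}{56},
\]
because the difference has derivative $t^4(1-t)^3/(8+8t)$. Moreover
\[
\E[(1+G(\theta))X^j]=\Big(2+\frac{4j}{5(j+2)}\Big)\big(\E|\sin\theta|^j\big)^2.
\]
For $j=1,\dots,7$ these numbers are, to five places, $0.91865$, $0.6$, $0.44671$, $0.35625$, $0.29644$, $0.25391$ and $0.22209$. Thus
\begin{align}\label{e:gain}
\E[(1+G(\theta))\log(1+X)]>0.7131.
\end{align}

\emph{The planted law.} The weight of a path $0,x,x'$ is
\[
\prod_{i=1}^{n-1}\frac{1+s_i\cos\varphi_i(x)}2\cdot\frac{1+s_i'\cos\varphi_i(x')}2.
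\]
Here $s_i=-\sin2\theta_i$, where $\theta_i$ is the angle of $Q_1$ at the word $0|i-1$. Likewise $s_i'=\pm\sin2\theta_i'$, where $\theta_i'$ is the angle of $Q_2$ at $x|i-1$ and the sign is determined by $x$.

Write $x=\sum_{i=0}^{n-1}\beta_i2^i$. The number $X_i=|s_i\cos\varphi_i(x)|$ depends on $x$ only through $\beta_0,\dots,\beta_{i-1}$, and the digit $\beta_i$ then selects the sign of $\cos\varphi_i(x)$. Given $Q_1$, generate the digits in increasing order, with one independent fair coin reserved for each. Call $i$ \emph{free} if $i=0$, if $i\ge n-m$, or if $X_i<\delta$. For free $i$, let $\beta_i$ be its coin. Otherwise choose $\beta_i$ so that $s_i\cos\varphi_i(x)>0$. Let $\kappa(x)$ be the resulting conditional probability of $x$. Define $\PP^*$, with $\gamma=x$, by the density
\[
L=\kappa(x)\prod_{m<i<n}G(\theta_i').
\]
Finally, generate $x'$ in the same order so that $s_i'\cos\varphi_i(x')\ge0$ for $1\le i<n$, using fair coins for the lowest digit and for ties.

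Under $\PP^*$ the signs of the $s_i$ are fair and independent of their moduli. So $x$ is uniform and independent of $(|s_i|)$. Since $G$ is even, $x'$ is likewise uniform and independent of $(|s_i'|)$. Write $x=\lfloor N\xi\rfloor$ with $\xi$ uniform on $[0,1)$, so that $|\varphi_i(x)-2^{n-i}\pi\xi|\le\pi2^{-i}$. Apply the ergodic theorem to the product of the doubling map and an iid sequence. For continuous $f$, the sum of $f(X_i)$ over any interval of levels is then its length times $\E f(X)$, up to a uniform error $o(n)$. By approximation, this extends to bounded piecewise continuous $f$. The same holds in the second round for levels $i>m$, with mean $\E[G(\theta)f(X)]$.

\emph{The planted path is heavy.} At a free level $1\le i<n-m$, the mean of $\log(1+s_i\cos\varphi_i(x))$ over the coin is $\log(1+X_i)-\artanh X_i$. The deviations from these means are bounded martingale differences, so they sum to $o(n)$. The last $m$ levels of the first round cost $O(\varepsilon n)$, since $\log(1-|s_i|)$ is integrable. The first $m$ levels of the second round also cost $O(\varepsilon n)$. By \eqref{e:loss} and \eqref{e:gain}, the logarithm of the weight is at least
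\[
(0.7131-0.0178-2\log2-C\varepsilon)n-o(n).
\]
Now $0.6953-\log2>0.0021$, and $x,x'$ are uniform. So for small $\varepsilon$ the path is heavy with $\PP^*$-probability tending to one.

\emph{The planting is undetectable.} Let $\mathcal G$ be generated by the angles of $Q_1$, the index $x$ and the angles $\theta_i'$. Grouping the indices $\tilde x$ by the length of their common prefix with $x$ gives
\begin{align}\label{e:Z}
\E^*[Z\mid\mathcal G]\le1+\sum_{\ell=m}^n\kappa\{\tilde x:\tilde x|\ell=x|\ell\}\prod_{m<i\le\min(\ell+1,n-1)}G(\theta_i').
\end{align}
By \eqref{e:ent}, $\E^*\log G(\theta_i')=\frac25+\log\frac45<0.177$. So the product is at most $\exp(0.177(\ell-m)+o(n))$, uniformly in $\ell$.

Using \eqref{e:free}, fix an integer $r\ge1$ with $\PP(X<\delta-\pi2^{-r})>0.26$. Let
\[
S_\ell=\{n-m,\dots,n-1\}\cup\{i:\ n-\ell+r\le i<n-m,\ \ X_i<\delta-\pi2^{-r}\}.
\]
If $\tilde x|\ell=x|\ell$, then $|\varphi_i(\tilde x)-\varphi_i(x)|\le\pi2^{n-\ell-i}$. So every $i\in S_\ell$ is free in the generation of $\tilde x$, and its coin must equal the digit $\beta_i$ of $x$. It follows that, uniformly in $\ell$,
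\[
\kappa\{\tilde x:\tilde x|\ell=x|\ell\}\le2^{-|S_\ell|}\le2^{-m-0.26(\ell-m)+o(n)}.
\]
Since $0.26\log2>0.177$, the right side of \eqref{e:Z} is at most $1+n2^{-m}\e^{o(n)}$. Lemma~\ref{l:plant} completes the proof of this lemma, and with it that of Theorem~\ref{t:nonsimple}.
\end{proof}

\section{Conclusion}

Table~\ref{table} collects the results. Each transform in it costs $O(N\log N)$ operations per round. Non-simple butterfly matrices therefore reach \eqref{e:goal} at the same order of cost as random signs, and they can do so without a trigonometric transform. Haar-butterfly matrices alternating with the DCT cannot reach it in any bounded number of rounds, although the two ensembles performed alike in the one-round experiments of \cite{T}.

Two questions remain open. One is whether $O(\log\log N)$ rounds of the HBDCT suffice for \eqref{e:goal}. The other is the exact exponent that should replace $1/500$ in Theorem~\ref{t:nonsimple}(b) for each $d<d_*$.

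\begin{table}[h]
\begin{tabular}{l|c|c}
Transform&Randomness per round&Rounds needed for \eqref{e:goal}\\\hline
RDCT \cite{AC,AMT}&$N$ signs&$1$\\
RBDCT&$N-1$ angles&$3$\\
Non-simple butterfly alone&$N-1$ angles&$5$\\
HBDCT&$\log_2N$ angles&at least $c\log\log N$
\end{tabular}
\vspace{.1in}
\caption{The number of independent rounds needed to reduce the expected coherence of every $N\times M$ matrix to $O(M\log N/N)$.}\label{table}
\end{table}

\end{document}
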